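\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{notation}[theorem]{Notation}
\numberwithin{equation}{section}
\allowdisplaybreaks

\newcommand{\R}{\mathbb R}
\newcommand{\Om}{\Omega}
\newcommand{\om}{\omega}
\newcommand{\pt}{\partial}
\newcommand{\la}{\lambda}
\newcommand{\La}{\Lambda}
\newcommand{\ka}{\kappa}
\newcommand{\ga}{\gamma}
\newcommand{\Ga}{\Gamma}
\newcommand{\de}{\delta}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\df}{\,\mathrm d}
\newcommand{\mcA}{\mathcal A}
\newcommand{\mcE}{\mathcal E}
\newcommand{\mcK}{\mathcal K}
\newcommand{\mcL}{\mathcal L}
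\newcommand{\mcO}{\mathcal O}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{\bfseries Null Controllability for Degenerate Parabolic Equations with
Measurable Stratified Coefficients on $C^1$ Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Dirichlet problem for
$m(x_N)\pt_ty-b(x_N)\Delta_{x'}y-\pt_{x_N}(a(x_N)\pt_{x_N}y)=\one_\om f$
in a bounded $C^1$ domain of $\R^N$, $N\ge2$, on which $x_N$ ranges over $(0,H)$.
The coefficients are only measurable, $b$ and $m$ lie between positive constants,
and $a$ is positive almost everywhere and bounded. Assuming that
$[s(H-s)]^\ga/a(s)$ is integrable for some $\ga<1$, we prove a sublinear spectral
inequality, and null controllability from every nonempty open set in every time.
The constants depend on the coefficients only through these bounds. The equation
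may degenerate on a dense family of hyperplanes that cross the boundary at
arbitrary angles. Local integrability of $1/a$ in $(0,H)$ is also necessary, and
the condition $\ga<1$ cannot be replaced by any $\ga>1$. The main tool is a
Carleman estimate, in negative Sobolev norms on the horizontal sections, that
differentiates neither the coefficients nor the boundary.
\end{abstract}

\section{Introduction}

Null controllability of uniformly parabolic equations with smooth coefficients
goes back to \cite{FI,LR}. In one space dimension no smoothness is needed. Bounded
measurable coefficients were treated in \cite{AE}, and degenerate diffusion
coefficients $a$ with $1/a\in L^1$ are covered in \cite{MRR}. For $a=x^\alpha$ on
$(0,1)$ the threshold for null controllability is $\alpha=2$ \cite{CMV1}. For an
interior degeneracy $a=|x|^\alpha$, controlled from one side, it is $\alpha=1$
\cite{CFM}; see also \cite{FM}.

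In dimension $N\ge3$ some structure is indispensable, since a uniformly elliptic
operator with H\"older coefficients can have a compactly supported eigenfunction
\cite{Fi}. A natural structure is stratification, meaning that the coefficients
depend on one variable. For stratified coefficients of bounded variation, null
controllability in cylinders was proved in \cite{BDL1}. The Carleman estimates of
\cite{BDL2,BDT} concern piecewise smooth coefficients and domains that are
cylindrical near the interface, and those of \cite{LRR} concern a smooth interior
interface.

For degenerate equations in several dimensions, the memoir \cite{CMV2} treats
planar domains with a power degeneracy along the whole boundary. Recent work on
planar models with a power degeneracy includes \cite{Sp,YGGS}. Yang and Guo
\cite{YG} considered $\Delta_{x'}+\pt_{x_N}(x_N^\alpha\pt_{x_N})$, $0<\alpha<1$,
on a convex $C^3$ domain with a flat face in $\{x_N=0\}$, where variables cannot be
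separated. Using a weight that depends only on $x_N$, together with uniformly
parabolic approximations, they proved observability from the whole upward facing
part of the boundary. The case $N=2$, $1\le\alpha<2$, was added in \cite{YGSZ}.
These two arguments differentiate the coefficient and use its explicit form.

In this paper we ask which properties of the coefficient are really needed when
the domain is not a product. We study
\begin{equation}\label{eq}
\begin{cases}
m\,\pt_ty-\Div(A\nabla y)=\one_\om f &\text{in }\Om\times(0,T),\\
y=0&\text{on }\pt\Om\times(0,T),\\
y(0)=y^0&\text{in }\Om,
\end{cases}
\qquad A=\operatorname{diag}(b,\dots,b,a).
\end{equation}
Here $\Om\subset\R^N$, $N\ge2$, is a bounded connected open set with $C^1$
boundary, $\{x_N:x\in\Om\}=(0,H)$, and $\om\subset\Om$ is open and nonempty. The
coefficients $a,b,m$ are measurable functions of $x_N$, and for some $\ka\ge1$,
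\begin{equation}\label{H1}
0<a\le\ka,\qquad \ka^{-1}\le b\le\ka,\qquad \ka^{-1}\le m\le\ka
\quad\text{a.e. in }(0,H).
\end{equation}
The boundary condition is understood in the energy sense of Section \ref{S2}. Our
hypothesis on the degeneracy is
\begin{equation}\label{H2}
\int_0^H\frac{[s(H-s)]^\ga}{a(s)}\df s\le\ka\quad\text{for some }\ga\in[0,1).
\end{equation}
With a suitable $\ka$, it holds for $a=s^\alpha$, $0\le\alpha<2$, and for every
bounded $a$ with $1/a\in L^1(0,H)$. An example is
$1/a=1+\sum_j2^{-j}|s-s_j|^{-1/2}$ with $\{s_j\}$ dense in $(0,H)$. In this example
the equation is not uniformly parabolic on any open set.

The difficulty lies at the boundary. In the interior, solutions are analytic in
$x'$, and Holmgren's method applies. This is lost where the layers meet $\pt\Om$.
Flattening $\pt\Om$ destroys the stratification, and the usual Carleman computation
produces derivatives of $a$ and $b$. We keep from \cite{YG} the idea of a vertical
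weight, for which the downward facing boundary has a favorable sign. However, we
build the weight from a solution of $(ah')'=\La bh$, and we replace the usual
computation by the monotonicity of a quadratic form that involves the $H^{-1}$
norm of the horizontal sections. The boundary then enters only through the fact
that this norm increases with the section. This handles the boundary wherever it
is not nearly vertical. At the remaining points we continue the solution
holomorphically, in one horizontal variable, to a sector of opening close to $\pi$.

\begin{notation}
We write $x=(x',s)$ with $s=x_N$, and $\nabla',\Delta'$ for the gradient and the
Laplacian in $x'$. The outward unit normal is $\nu$, and $e_1,\dots,e_N$ is the
standard basis. We put $\mcA=-m^{-1}\Div(A\nabla\,\cdot\,)$ and denote by $E_\la$
the span of the eigenfunctions of $\mcA$ with eigenvalues at most $\la$. The norm of
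$L^2(G)$ is $\|\cdot\|_G$. The positive constants $C,c$ may change from line to
line. Unless otherwise stated, they depend on $a,b,m$ only through $\ka$ and $\ga$.
\end{notation}

Our main results are the following.

\begin{theorem}\label{T1}
Assume \eqref{H1} and \eqref{H2}, and let $\sigma=1-1/(4000\ka)$. There is
$C=C(\Om,\om,\ka,\ga)$ such that
\begin{equation}\label{spec}
\|u\|_\Om\le Ce^{C\la^\sigma}\|u\|_\om\qquad\text{for all }\la\ge1,\ u\in E_\la .
\end{equation}
For all $T>0$ and $y^0\in L^2(\Om)$,
\begin{equation}\label{obs}
\|e^{-T\mcA}y^0\|_\Om^2\le C\exp\big(CT^{-\sigma/(1-\sigma)}\big)
\int_0^T\|e^{-t\mcA}y^0\|_\om^2\df t ,
\end{equation}
and there is $f\in L^2(\om\times(0,T))$ for which the solution of \eqref{eq}
satisfies $y(T)=0$.

If moreover $1/a\in L^p_{\rm loc}(0,H)$ with $1<p\le\infty$, then any
$\sigma\in(\frac23+\frac1{3p},1)$ can be taken. In that case $C$ also depends on
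$p$, $\sigma$ and bounds for the local $L^p$ norms of $1/a$.
\end{theorem}

\begin{theorem}\label{T2}
Assume \eqref{H1}. Suppose that $1/a$ is locally integrable outside a closed set of
measure zero, so that $\mcA$ is defined, and that $[s(H-s)]^\ga/a$ is integrable
near $0$ and near $H$ for some $\ga\in[0,1)$. Let $T>0$. Then \eqref{eq} is null
controllable in time $T$ from every nonempty open set $\om\subset\Om$ if and only
if $1/a\in L^1_{\rm loc}(0,H)$.
\end{theorem}

\begin{corollary}\label{C1}
Assume \eqref{H1} and \eqref{H2}. Let $B\Subset\{0<x_N<H\}$ be a ball centered on
$\pt\Om$, and let $\Ga=B\cap\pt\Om$. Suppose that, near $\overline B$, the boundary
is $C^2$ and $a,b$ are Lipschitz and positive. Then for every $T>0$ there is $C_T$,
depending also on these local data, such that every solution of \eqref{eq} with
$f=0$ satisfies
\[
\|y(T)\|_\Om^2\le C_T\int_0^T\!\!\int_\Ga|\pt_\nu y|^2\df S\df t .
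\]
\end{corollary}

For $a=x_N^\alpha$ and $b=m=1$, Corollary \ref{C1} gives the observability
inequality of \cite{YG} for all $\alpha<2$, without convexity, and from an
arbitrarily small piece of the boundary in $\{0<x_N<H\}$. To our knowledge,
Theorem \ref{T1} is new even for a uniformly parabolic equation with a measurable
scalar conductivity $a=b$ in a ball of $\R^3$. We do not claim that the exponent
$\sigma$ is optimal; for smooth nondegenerate coefficients and smooth domains one
can take $\sigma=1/2$.

Several auxiliary tools are known. We use the Lebeau--Robbiano method \cite{LR} in
the form given by Miller \cite{Mi}, the construction of a Hardy weight from two
positive solutions \cite{DFP}, the Ovsyannikov iteration behind Holmgren's theorem
\cite{Tr}, and the classical passage from an elliptic to a hyperbolic equation by
complexifying one variable. The necessity in Theorem \ref{T2} is an instance of the
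separation phenomenon studied in \cite{ERSZ}; the new part of that theorem is the
sufficiency.

Section \ref{S2} sets up the solution spaces. Section \ref{S3} reduces the problem
to an elliptic system with nondegenerate coefficients. The Carleman estimate is
proved in Section \ref{S4}. Section \ref{S5} propagates smallness in the interior
and to the nearly vertical boundary. The main results are proved in Section
\ref{S6}.

\section{Solution spaces}\label{S2}

Assume \eqref{H1}, and suppose that $1/a$ is locally integrable outside a closed
null set $Z\subset[0,H]$. Under \eqref{H2} we take $Z=\{0,H\}$. Define
\[
\mcE(u,v)=\int_\Om A\nabla u\cdot\nabla v\df x,\qquad \mcE(u)=\mcE(u,u),
\]
and let $H_0^1(\Om;A)$ be the completion of $C_0^\infty(\Om)$ for the norm
$\mcE^{1/2}$. The Poincar\'e inequality in $x_1$ gives $\|u\|_\Om^2\le C\mcE(u)$.
The gradients of a Cauchy sequence converge in
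$L^1_{\rm loc}(\Om\setminus\{s\in Z\})$. Hence $H_0^1(\Om;A)$ is a subspace of
$L^2(\Om)$, and gradients of its elements are taken on $\Om\setminus\{s\in Z\}$.

We define $\mcA$ as the positive self-adjoint operator in $L^2(\Om,m\df x)$
associated with the closed form $\mcE$. The weak solution of \eqref{eq} is
\[
y(t)=e^{-t\mcA}y^0+\int_0^te^{-(t-t')\mcA}\big(m^{-1}\one_\om f(t')\big)\df t' .
\]
It belongs to $C([0,T];L^2(\Om))\cap L^2(0,T;H_0^1(\Om;A))$ and satisfies the usual
energy estimate.

\begin{lemma}\label{Lsp}
Assume \eqref{H1} and \eqref{H2}. Every $u\in H_0^1(\Om;A)$, extended by zero,
satisfies
\begin{equation}\label{slice}
\|u(\cdot,s)\|_{\R^{N-1}}^2\le C[s(H-s)]^{-\ga}\mcE(u)\quad\text{for a.e. }s\in(0,H).
\end{equation}
The embedding $H_0^1(\Om;A)\hookrightarrow L^2(\Om)$ is compact. In particular,
$\mcA$ has discrete spectrum.
\end{lemma}

\begin{proof}
For $u\in C_0^\infty(\Om)$, the Cauchy--Schwarz inequality gives
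\begin{equation}\label{mod}
\|u(\cdot,s)-u(\cdot,t)\|_{\R^{N-1}}^2\le\Big|\int_s^ta^{-1}\Big|\,\mcE(u).
\end{equation}
Averaging over $t\in(H/3,2H/3)$ and using \eqref{H2}, we get \eqref{slice}. Both
inequalities extend by density. On a bounded subset of $H_0^1(\Om;A)$, the mass
near $s=0$ and $s=H$ is uniformly small, by \eqref{slice} and $\ga<1$. Away from
these heights, translations are equicontinuous in $L^2$, by \eqref{mod} and the
bound on $\nabla'u$. The Kolmogorov--Riesz theorem gives compactness.
\end{proof}

\section{Approximation and reduction}\label{S3}

From now on, until the proof of Theorem \ref{T2}, we assume \eqref{H1} and
\eqref{H2}. Let $a_n=\max\{a,1/n\}$, and let $\mcA_n$ be the corresponding operator.
The function $a_n$ satisfies \eqref{H1} and \eqref{H2} with the same $\ka,\ga$, and
$1/a_n\le1/a$.

\begin{lemma}\label{Lapp}
If \eqref{spec} holds for all $\mcA_n$ with constants independent of $n$, then it
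holds for $\mcA$, with the same $\sigma$ and with $2C$ in place of $C$.
\end{lemma}

\begin{proof}
Let $g\in L^2(\Om)$ and $v_n=\mcA_n^{-1}g$. Then
$\int_\Om(b|\nabla'v_n|^2+a_n|\pt_sv_n|^2)$ is bounded. For $\vp\in C_0^\infty(\Om)$,
\[
\Big|\int_\Om(a_n-a)\pt_sv_n\,\pt_s\vp\Big|
\le n^{-1/2}\|a_n^{1/2}\pt_sv_n\|_\Om\|\pt_s\vp\|_\Om\to0 .
\]
Thus $v_n\to\mcA^{-1}g$ weakly in $H_0^1(\Om;A)$, and strongly in $L^2(\Om)$ by
Lemma \ref{Lsp}. So $\mcA_n\to\mcA$ in the strong resolvent sense. Take a continuous
function $\chi$ equal to $1$ on $[0,\la]$ and to $0$ on $[2\la,\infty)$. For
$u\in E_\la$ we have $\chi(\mcA_n)u\to u$ in $L^2(\Om)$. Apply \eqref{spec} to
$\chi(\mcA_n)u$ at the level $2\la$, and let $n\to\infty$.
\end{proof}

We may therefore assume, in the proof of \eqref{spec}, that
\begin{equation}\label{pos}
\operatorname*{ess\,inf}a>0 .
\end{equation}
This assumption is in force until \eqref{spec} is proved. It is used only to justify
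computations, and no constant will depend on the infimum.

We next turn a sum of eigenfunctions into a solution of one system. Let $\la\ge1$ and
$0\ne u\in E_\la$, and put
\[
U=(U_j)_{j\ge0},\qquad U_j=(2\la)^{-j}\mcA^ju .
\]
Then $\|U_j\|_\Om\le\ka2^{-j}\|u\|_\Om$. The function $U$ takes its values in the
finite-dimensional space $X\subset\ell^2$ spanned by the sequences
$((\la_i/2\la)^j)_{j\ge0}$, where $\la_i\le\la$ are the eigenvalues of $\mcA$. The
shift $S:(\xi_j)\mapsto(\xi_{j+1})$ maps $X$ to itself, $\|S\|\le1$, and
$U\in H_0^1(\Om;X)$ solves
\begin{equation}\label{sys}
-\Div(A\nabla U)=2\la mSU\quad\text{in }\Om .
\end{equation}
No constant below depends on $X$. We omit $X$ from the notation, and complexify it
when we use holomorphic functions.

The coefficients do not depend on $x'$. By difference quotients, every horizontal
derivative $F=\pt_{x'}^\alpha U$ is therefore an $H^1_{\rm loc}(\Om)$ solution of
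\eqref{sys}. Let $\phi$ be real and Lipschitz, with compact support in $\Om$ unless
$F=U$. Testing the equation with $\phi^2F$ gives
\begin{equation}\label{id}
\mcE(\phi F)=\int_\Om(A\nabla\phi\cdot\nabla\phi)|F|^2+2\la\int_\Om m\phi^2\,SF\cdot F ,
\end{equation}
and hence the Caccioppoli inequality
\begin{equation}\label{cacc}
\int_\Om\phi^2|A^{1/2}\nabla F|^2\le C\int_\Om(\la\phi^2+|\nabla\phi|^2)|F|^2 .
\end{equation}

Fix a ball $\om_0$ whose concentric double is compactly contained in $\om$.

\begin{lemma}\label{Lvec}
There are $C,c>0$ with the following property. If $\|U\|_\Om=1$, $K\ge C\sqrt\la$ and
$\|u\|_\om\le e^{-K}$, then $\|U\|_{\om_0}\le e^{-cK/\log K}$.
\end{lemma}

\begin{proof}
The function $G(t)=\cos(t\sqrt\mcA)u|_{\om_0}$ is entire, and
$\|G(t)\|_{\om_0}\le Ce^{\sqrt\la|t|}$. The wave equation for $\mcA$ has propagation
speed at most $\ka$. So, for real $t$ in a fixed interval $[-t_0,t_0]$, we may replace
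$u$ by $\one_\om u$ in the definition of $G$, and $\|G(t)\|_{\om_0}\le Ce^{-K}$ there.
By the two-constants theorem, $\|G(t)\|_{\om_0}\le e^{-cK}$ for complex
$|t|\le t_0$. Cauchy's estimates give $\|\mcA^ju\|_{\om_0}\le(Cj)^{2j}e^{-cK}$ for
$j\ge1$. Thus $\|U_j\|_{\om_0}\le e^{-cK/2}$ for $j\le c'K/\log K$, if $c'$ is small.
For larger $j$ use $\|U_j\|_\Om\le\ka2^{-j}$, and sum.
\end{proof}

\section{Carleman estimates}\label{S4}

\subsection{The weights}

Fix $L\in(0,H)$, so that $\int_0^Ls^\ga a^{-1}\df s\le C$. Constants may depend on $L$.
Let $\tau\ge1$. For a measurable function $\La:[0,L]\to[\tau^2,2\tau^2]$, let $M$ and
$\widetilde M$ solve
\begin{equation}\label{ric}
M'=\frac{M^2}a-\La b,\quad M(L)=\tau;\qquad
\widetilde M'=\La b-\frac{\widetilde M^2}a,\quad\widetilde M(0)=\tau .
\end{equation}
Define $h,k,\psi$ by
\[
h(s)=\exp\int_s^L\frac Ma,\qquad k=Mh,\qquad e^{2\psi}=\frac1{h^2(M+\widetilde M)} .
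\]
Differentiating, we find
\begin{equation}\label{hk}
h'=-\frac ka,\qquad k'=-\La bh,\qquad \psi'=\frac{M+\widetilde M}{2a}.
\end{equation}

\begin{lemma}\label{Lw}
These functions are defined and Lipschitz on $[0,L]$, and the following hold.
\begin{itemize}
\item[\rm(i)] $cs^\ga\le M\le2\ka\tau$, $M>0$, and $0<\widetilde M\le2\ka\tau$.
\item[\rm(ii)] $\int_0^L\La b/M\le C\tau$ and $\ga\log s-C\tau\le\psi(s)\le0$.
\item[\rm(iii)] If $M_0$ is the solution $M$ for $\La\equiv\tau^2$, then $M_0\le M\le2M_0$.
\item[\rm(iv)] For $f\in H_0^1(0,L)$,
$\int_0^La\psi'^2|f|^2\le\int_0^La|f'|^2+2\ka\tau^2\int_0^L|f|^2$.
\item[\rm(v)] If $I\subset[0,L]$ is an interval, $|I|\le r$ and $r\ge1/\tau$, then
$\int_I\psi'\le C\tau\big(r\int_Ia^{-1}\big)^{1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $M\ge2\ka\tau$, then $M^2/a>\La b$. So $M$ cannot cross the level $2\ka\tau$ as
$s$ decreases. Also $(1/M)'\ge-1/a$, whence
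$1/M(s)\le1/\tau+\int_s^La^{-1}$. This is bounded by \eqref{pos}, and is at most
$Cs^{-\ga}$. The same argument in the forward direction applies to $\widetilde M$.
These bounds give existence on $[0,L]$.

(ii) The function $Y=k+\tau s^\ga h$ satisfies
\[
-Y'\le\La bh+\tau s^\ga k/a\le\tau\big(2\ka s^{-\ga}+s^\ga/a\big)Y .
\]
Since $\ga<1$, the expression in parentheses is integrable, and $Y\le e^{C\tau}$.
Consequently $\tau\le k\le e^{C\tau}$ and $1\le h\le s^{-\ga}e^{C\tau}$. Now use
$\int_0^L\La b/M=\log(k(0)/k(L))$ and
$(4\ka\tau h^2)^{-1}\le e^{2\psi}\le(hk)^{-1}$.

(iii) The functions $D_1=M-M_0$ and $D_2=2M_0-M$ are nonnegative at $L$. They satisfy
$D_1'\le(M+M_0)D_1/a$ and $D_2'\le(M+2M_0)D_2/a$. Hence they are nonnegative on $[0,L]$.

(iv) This is the construction of \cite{DFP}. For $\zeta=(\widetilde M-M)/2$, the
equations \eqref{ric} give $\zeta'+\zeta^2/a=\La b-a\psi'^2$. Expand
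$0\le\int a|f'-\zeta f/a|^2$ and integrate by parts.

(v) By \eqref{ric} and (i), $\int_I(M^2+\widetilde M^2)/a\le C\tau+C\tau^2|I|\le C\tau^2r$.
Apply the Cauchy--Schwarz inequality.
\end{proof}

We now choose $\La$. Its growth will play the role of the convexity of a classical
Carleman weight. Put $\rho_1=M_0/a$ and $\rho_2=\tau^2b/M_0$. By Lemma \ref{Lw}(ii),
$\int_0^L\rho_2\le C_0\tau$ for a constant $C_0$. Let $J$ solve
\[
J'=\rho_2-\rho_1J,\qquad J(0)=0 .
\]
Then $0\le J\le C_0\tau$ and $\int_0^L\rho_1J\le C_0\tau$. Set
\begin{equation}\label{Lam}
\mu=\frac\tau{4C_0},\qquad \La(s)=\tau^2+2\mu\int_0^s(\rho_2+\rho_1J)\in[\tau^2,2\tau^2].
\end{equation}
From now on $M,\widetilde M,h,k,\psi$ correspond to this $\La$. By Lemma \ref{Lw}(iii),
\begin{equation}\label{comp}
\rho_1\le\frac Ma\le2\rho_1,\qquad\rho_2\ge\frac{\tau^2}{\ka M}.
\end{equation}

\subsection{Computation}

Let $\Sigma$ be a Riemannian manifold without boundary, with Laplacian $\Delta'$. When
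$\Om$ is convex, open subsets of $\R^{N-1}$ will suffice. Let $g:\Sigma\to[0,\infty)$
be continuous, and put
\[
\Sigma_s=\{g<s\},\qquad D=\{(\xi,s):g(\xi)<s<L\}.
\]
Let $V=H_0^1(\Sigma)$, with the usual $H^1$ inner product, and let
$\mathcal B=1-\Delta':V\to V'$ be the Riesz isomorphism. Let $\Pi_s$ be the orthogonal
projection of $V$ onto $H_0^1(\Sigma_s)$. For $F,G\in V'$ define
\[
(F,G)_s=\langle F,\Pi_s\mathcal B^{-1}G\rangle,\qquad|F|_s=(F,F)_s^{1/2}.
\]
Thus $|F|_s$ is the norm of $F$ in $H^{-1}(\Sigma_s)$, and it is nondecreasing in $s$.
In this subsection $(\cdot,\cdot)$ and $\|\cdot\|$ refer to $L^2(\Sigma)$, and functions
on $D$ are extended by zero. Note that $|F|_s\le\|F\|$ for $F\in L^2(\Sigma)$.

The next lemma replaces the boundary integrals of the classical computation.

\begin{lemma}\label{Lmon}
Let $z\in L^2(D)$ vanish for $s$ near $L$. Suppose that $\pt_sz=F$ in $\mathcal D'(D)$,
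where $F\in L^2(0,L;V')$. Then, for every Lipschitz function $\Theta\ge0$ on $[0,L]$,
\[
\int_0^L\big(\Theta'|z|_s^2+2\Theta(F,z)_s\big)\df s\le0 .
\]
\end{lemma}

\begin{proof}
Let $t_j=jL/n$ and $z_j=\Pi_{t_j}\mathcal B^{-1}z$, $0\le j<n$. Since
$\Sigma_{t_j}\times(t_j,L)\subset D$, we have $z_j\in H^1(t_j,L;V)$ with
$z_j'=\Pi_{t_j}\mathcal B^{-1}F$. Hence
\[
\int_{t_j}^{t_{j+1}}\big(\Theta'|z|_{t_j}^2+2\Theta(F,z)_{t_j}\big)\df s
=\Theta(t_{j+1})\|z_j(t_{j+1})\|_V^2-\Theta(t_j)\|z_j(t_j)\|_V^2 .
\]
We have $z_j(t_{j+1})=\Pi_{t_j}z_{j+1}(t_{j+1})$ for $j<n-1$, and $z_{n-1}(L)=0$. So the
sum of these identities over $j$ is nonpositive. Every compact subset of $\Sigma_s$ lies
in $\Sigma_t$ for some $t<s$. Therefore $\Pi_t\to\Pi_s$ strongly as $t\uparrow s$, and
we conclude by dominated convergence as $n\to\infty$.
\end{proof}

\begin{proposition}[Carleman estimate]\label{Pcar}
Let $z\in H_0^1(D)$ and $P\in L^2(D)$ vanish for $s$ near $L$. Suppose that
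\begin{equation}\label{first}
\pt_sz=\frac Pa+f_1,\qquad\pt_sP=b\,(\mathcal Bz-f_2)\quad\text{in }\mathcal D'(D),
\end{equation}
with $f_1,f_2\in L^2(D)$. Then, for all $\tau\ge1$,
\begin{equation}\label{car}
\int_0^L\big(\tau^3|z|_s^2+\tau\|z\|^2\big)\frac{\df s}{hk}
\le C\int_0^L\big(|f_2|_s^2+\tau^3\|f_1\|^2\big)\frac{\df s}{hk},
\end{equation}
where $C$ depends only on $\ka,\ga,H$ and $L$.
\end{proposition}

\begin{proof}
Put $v=z/h$, $w=-P/k$ and $g_i=f_i/h$. By \eqref{hk} and \eqref{first}, the derivatives
of $v$ and $w$ with respect to $s$ in $D$ are
\[
\dot v=\frac Ma(v-w)+g_1,\qquad\dot w=\frac bM(\La w-\mathcal Bv+g_2).
\]
For almost every $s$, the function $r=\La\Pi_s\mathcal B^{-1}w-v$ belongs to
$H_0^1(\Sigma_s)$. We differentiate, in integrated form, the quantity
\[
\|v\|^2-2(v,w)+\La|w|_s^2+\mu J|v|_s^2 .
\]
Since $v\in H_0^1(D)$, we have $\int_0^L(\dot v,v)\df s=0$ and
$\int_0^L[(\dot v,w)+\langle\dot w,v\rangle]\df s=0$. Apply Lemma \ref{Lmon} to $w$ with
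$\Theta=\La$, and to $v$ with $\Theta=\mu J$. Combining the four relations, we get
$\int_0^L(I_1+I_2+I_3)\df s\le0$, where
\[
I_1=2(\dot v,v-w),\qquad I_2=2\langle\dot w,r\rangle,\qquad
I_3=\La'|w|_s^2+\mu J'|v|_s^2+2\mu J(\dot v,v)_s .
\]

\emph{a) The term $I_1$.} We have
\[
I_1=\frac{2M}a\|v-w\|^2+2(g_1,v-w)\ge-\frac a{2M}\|g_1\|^2 .
\]

\emph{b) The term $I_2$.} Since $r=\Pi_sr$, we have
$\langle\La w-\mathcal Bv,r\rangle=\|r\|_V^2$. Hence
\[
I_2=\frac{2b}M\big(\|r\|_V^2+\langle g_2,r\rangle\big)\ge\frac bM\big(\|r\|_V^2-|g_2|_s^2\big).
\]

\emph{c) The term $I_3$.} From $2(v-w,v)_s\ge|v|_s^2-|w|_s^2$, \eqref{comp} and the
equation for $J$,
\[
J'|v|_s^2+2J(\dot v,v)_s\ge\rho_2|v|_s^2-2\rho_1J|w|_s^2-2J\|g_1\|\,|v|_s .
\]
By the choice \eqref{Lam} of $\La$, it follows that
\[
I_3\ge2\mu\rho_2|w|_s^2+\tfrac12\mu\rho_2|v|_s^2-\frac{2\mu J^2}{\rho_2}\|g_1\|^2 .
\]
Here $\mu\rho_2\ge c\tau^3/M$ and $\mu J^2/\rho_2\le C\tau M\le C\tau^3/M$.

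Adding a), b) and c), we obtain
\[
\int_0^L\big(\|r\|_V^2+\tau^3|v|_s^2+\tau^3|w|_s^2\big)\frac{\df s}M
\le C\int_0^L\big(|g_2|_s^2+\tau^3\|g_1\|^2\big)\frac{\df s}M .
\]
Finally, $\|v\|^2=\La(v,w)_s-(v,r)\le2\tau^2|v|_s|w|_s+|v|_s\|r\|_V$. So the integrand on
the left also controls $\tau\|v\|^2$. Since $Mh^2=hk$, this is \eqref{car}.
\end{proof}

\subsection{Estimation in $\Om$}\label{Sglob}

Let $\e\in(0,1/4]$. It will be fixed in \eqref{eps}, and constants may depend on it. Put
$\Ga_\e^\pm=\{x\in\pt\Om:\pm\nu_N(x)\ge\e\}$ and
$\Sigma^\pm=\{x\in\pt\Om:\pm\nu_N(x)>\e/2\}$.

Near each point of $\overline{\Sigma^-}$, the domain lies above a $C^1$ graph over the
variables $x'$. By compactness there is $\ell>0$ such that, for $\xi\in\Sigma^-$ and
$0<t<2\ell$, we have $\xi+te_N\in\Om$ and $\xi-te_N\notin\overline\Om$. Thus
$(\xi,t)\mapsto\xi+te_N$ maps $\Sigma^-\times(-\ell,\ell)$ homeomorphically onto an open
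set $\mcO_-$. The local coordinates $x'$ make $\Sigma^-$ a flat Riemannian manifold.
With $g(\xi)=\xi_N$, the set $\mcO_-\cap\Om$ is identified isometrically with
\begin{equation}\label{collar}
\{(\xi,s)\in\Sigma^-\times\R:\ g(\xi)<s<g(\xi)+\ell\}.
\end{equation}
Define $\mcO_+$ symmetrically, and take $\ell$ so small that $\mcO_\pm$ have disjoint
closures. Choose
\begin{itemize}
\item $\chi_\pm\in C_0^\infty(\mcO_\pm)$, equal to $1$ near $\Ga_\e^\pm$;
\item $\zeta_\pm\in C_0^\infty(\mcO_\pm\setminus\Ga_\e^\pm)$, equal to $1$ on $\supp\nabla\chi_\pm$;
\item smooth functions $\vp_\pm$ on $\R^N$, with bounded gradients, such that
$\vp_+^2+\vp_-^2=1$ and $\vp_\pm=1$ on $\mcO_\pm$;
\item a compact set $\mcK\subset\overline\Om\setminus(\Ga_\e^+\cup\Ga_\e^-)$ that contains
$\overline\Om\cap\supp\zeta_\pm$ and every point of $\overline\Om$ at which neither $\chi_+$
nor $\chi_-$ equals $1$.
\end{itemize}
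The points of $\overline\Om$ at height $0$ belong to $\Ga_\e^-$, and those at height $H$
belong to $\Ga_\e^+$. So there is $\de>0$ such that
\[
\mcK\subset\{2\de\le s\le H-2\de\},\qquad
\overline\Om\setminus\mcO_+\subset\{s\le H-2\de\},\qquad
\overline\Om\setminus\mcO_-\subset\{s\ge2\de\}.
\]
Let $\psi_-=\psi$ be the weight constructed above with $L=H-\de$. Let $\psi_+$, defined
on $[\de,H]$, be the weight obtained in the same way after the reflection $s\mapsto H-s$.
Define
\[
\Psi=\vp_-^2\psi_-+\vp_+^2\psi_+
\]
on $\Om$ and on the slab $\{\de\le s\le H-\de\}$. By Lemma \ref{Lw}(i) and (ii),
\begin{equation}\label{Psi1}
\ga\log[s(H-s)]-C\tau\le\Psi\le0,\qquad|\nabla'\Psi|+|A\nabla\Psi|\le C\tau .
\end{equation}
Let $1/a\in L^p_{\rm loc}(0,H)$, where $p=1$ is always allowed, and put
$\theta=1-\frac1{2p}$. If $p>1$, constants may from now on depend on a bound for
$\|1/a\|_{L^p(\de,H-\de)}$. By Lemma \ref{Lw}(v), for $x,\tilde x$ in the slab,
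\begin{equation}\label{Psi2}
|\Psi(x)-\Psi(\tilde x)|\le C\tau r^\theta
\quad\text{if }|x-\tilde x|\le r,\quad1/\tau\le r\le1 .
\end{equation}

\begin{proposition}\label{Pred}
There is a constant $C_1\ge1$ such that, with $\tau=C_1\la^{2/3}$, every solution
$U\in H_0^1(\Om)$ of \eqref{sys} satisfies
\[
\|e^\Psi U\|_\Om\le C\tau^3\|e^\Psi U\|_{\Om\cap\mcK}.
\]
\end{proposition}

\begin{proof}
By symmetry and the choice of $\mcK$, it is enough to estimate $e^\Psi\chi U$ with
$\chi=\chi_-$. Note that $\Psi=\psi$ on $\mcO_-\cap\Om$. Using \eqref{collar}, regard
$z=\chi U$ and $P=\chi a\pt_sU$ as functions on $D$, with $\Sigma=\Sigma^-$. They satisfy
\eqref{first} with $f_1=(\pt_s\chi)U$ and
\[
f_2=z+2\la\frac mbSz-2\nabla'\chi\cdot\nabla'U-(\Delta'\chi)U-\frac ab\,\pt_s\chi\,\pt_sU .
\]
Since $m/b$ depends only on $s$, the sum of the first two terms has $|\cdot|_s$ norm at
most $C\la|z|_s$. If $C_1$ is large, it is absorbed by the left side of \eqref{car}. As
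$e^{2\psi}\le1/(hk)$, we obtain
\[
\|e^\Psi\chi U\|_\Om^2\le C\int_\Om\frac{\zeta_-^2}{hk}\big(\tau^3|U|^2+|A^{1/2}\nabla U|^2\big).
\]
On $[\de,L]$ we have $c\le M\le C\tau$. On this interval, therefore,
\[
\frac1{hk}=\frac M{k^2}\le\frac{C\tau}{k^2},\qquad
\frac{|k'|}k=\frac{\La b}M\le C\tau^2,\qquad
\frac1{k^2}=\frac{M+\widetilde M}{M^2}e^{2\psi}\le C\tau e^{2\psi}.
\]
By \eqref{cacc} with $\phi=\zeta_-/k$, the last integral is at most
$C\tau^6\|e^\Psi U\|_{\Om\cap\mcK}^2$.
\end{proof}

From now on $\tau=C_1\la^{2/3}$; in particular, $\la\le\tau^2$. We have no uniform bound
for $\pt_s\Psi$. Nevertheless, a weighted Caccioppoli inequality holds for horizontal
derivatives, because the coefficient of $\int a|f'|^2$ in Lemma \ref{Lw}(iv) is exactly $1$.

\begin{lemma}\label{Lwc}
Let $F=\pt_{x'}^\alpha U$. Let $\zeta$ be Lipschitz, with compact support in $\Om$ unless
$F=U$. Then each of $\|\nabla'(\zeta e^\Psi F)\|_\Om$ and $\|\zeta e^\Psi\nabla'F\|_\Om$
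is at most
\[
C\tau\|\zeta e^\Psi F\|_\Om+3\ka\big\||\nabla\zeta|e^\Psi F\big\|_\Om .
\]
\end{lemma}

\begin{proof}
In $\Om$ we have $\nabla\Psi=(\vp_-^2\psi_-'+\vp_+^2\psi_+')e_N+O(\tau)$, and
$|a\psi_\pm'|\le C\tau$. By convexity of the square,
$A\nabla\Psi\cdot\nabla\Psi\le\sum_\pm\vp_\pm^2a\psi_\pm'^2+C\tau^2$. Let
$f=\zeta e^\Psi F\in H_0^1(\Om)$. Apply Lemma \ref{Lw}(iv) to $\vp_\pm f$ on vertical
lines, and use $\sum_\pm|\pt_s(\vp_\pm f)|^2\le|\pt_sf|^2+C|f|^2$. This gives
\[
\int_\Om(A\nabla\Psi\cdot\nabla\Psi)|f|^2\le\int_\Om a|\pt_sf|^2+C\tau^2\|f\|_\Om^2 .
\]
On the other hand, \eqref{id} with $\phi=\zeta e^\Psi$ and \eqref{Psi1} yield
\[
\mcE(f)\le\int_\Om(A\nabla\Psi\cdot\nabla\Psi)|f|^2+C\tau^2\|f\|_\Om^2
+2\ka\big\||\nabla\zeta|e^\Psi F\big\|_\Om^2 .
\]
When these are combined, the terms $\int a|\pt_sf|^2$ cancel. Hence
$\|\nabla'f\|_\Om\le C\tau\|f\|_\Om+\sqrt2\,\ka\||\nabla\zeta|e^\Psi F\|_\Om$. The second
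bound follows from $|\nabla'\Psi|\le C\tau$ and $\sqrt2\,\ka+1\le3\ka$.
\end{proof}

It will be important that the factor $3\ka$ does not depend on $\e$.

\section{Propagation of smallness}\label{S5}

\subsection{The interior}

We use a standard property of analytic functions. Let $B''\subset B'$ be balls in
$\R^{N-1}$, and suppose that $|\pt^\alpha f|\le G\,C_*^{|\alpha|}|\alpha|!$ on $B'$ for all
$\alpha$. Then
\begin{equation}\label{an}
|\pt^\alpha f|\le C^{|\alpha|+1}|\alpha|!\;G^{1-c}\|f\|_{B''}^c\quad\text{on }B',
\end{equation}
where $C>0$ and $c\in(0,1)$ depend only on $C_*,B',B''$. This follows from the
two-constants theorem and Cauchy's estimates; see \cite{ApE} for a stronger statement. It
extends to $X$-valued functions by taking inner products with unit vectors.

\begin{proposition}\label{Pint}
Let $\Om'\Subset\Om$. There are $C,c>0$ with the following property. If $U$ solves
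\eqref{sys}, $\|U\|_\Om\le1$, $K\ge C\sqrt\la$ and $\|U\|_{\om_0}\le e^{-K}$, then
$\|U\|_{\Om'}\le e^{-cK}$.
\end{proposition}

\begin{proof}
Put $P=a\pt_sU$ and $Y=(U,P)$, so that
\begin{equation}\label{ode}
\pt_sU=P/a,\qquad\pt_sP=-b\Delta'U-2\la mSU .
\end{equation}
Fix a cylinder $B'\times I\Subset\Om$. In this proof $\pt^\alpha$ denotes a horizontal
derivative.

\emph{Step 1: Analyticity in $x'$.} Iterating \eqref{cacc} on $|\alpha|+1$ nested
cylinders, we get
\[
\|\pt^\alpha U\|_{B'\times I}+\|A^{1/2}\nabla\pt^\alpha U\|_{B'\times I}
\le\big(C(|\alpha|+\sqrt\la)\big)^{|\alpha|+1}\le C^{|\alpha|+1}|\alpha|!\,e^{\sqrt\la}.
\]
Since $\int_Ia^{-1}\le C$, this and \eqref{ode} give a bound of the same form for
$\pt_s\pt^\alpha Y$ in $L^1(I;L^2(B'))$. By the Sobolev embedding in $x'$,
\begin{equation}\label{an2}
|\pt^\alpha Y|\le C^{|\alpha|+1}|\alpha|!\,e^{\sqrt\la}\quad\text{on }B'\times I .
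\end{equation}

\emph{Step 2: Vertical propagation.} Let $B''\subset B'$ be a fixed ball. We claim that if
$K\ge C\sqrt\la$ and $\|Y(\cdot,s_0)\|_{B''}\le e^{-K}$ for one $s_0\in I$, then
$|Y|\le e^{-cK}$ on $B'\times I$.

By \eqref{an} and \eqref{an2},
$|\pt^\alpha Y(\cdot,s_0)|\le C^{|\alpha|+1}|\alpha|!\,e^{-c_1K}$ on $B'$. Fix $x'\in B'$ and
an integer $n\ge\sqrt\la$, and set
\[
N_j(s)=\max_{|\alpha|\le2j}n^{-|\alpha|}\big(|\pt^\alpha U|+n^{-1}|\pt^\alpha P|\big)(x',s),
\qquad0\le j\le n .
\]
Then $N_j\le C^n$ on $I$, and $N_j(s_0)\le C^ne^{-c_1K}$. By \eqref{ode},
\[
N_j(s)\le N_j(s_0)+Cn\Big|\int_{s_0}^s(1+a^{-1})N_{j+1}\Big|,\qquad j<n .
\]
Write $l=|\int_{s_0}^s(1+a^{-1})|$. After $n$ iterations,
\[
N_0(s)\le e^{Cnl}C^ne^{-c_1K}+C^n\frac{(Cnl)^n}{n!}.
\]
There are constants $l_0,c_2>0$ such that both terms are at most $e^{-n}$ when $l\le l_0$
and $n=\lfloor c_2K\rfloor$. Thus $|Y(\cdot,s)|\le e^{-cK}$ on $B'$ whenever $l\le l_0$.
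Since $\int_I(1+a^{-1})\le C$, a bounded number of repetitions proves the claim.

\emph{Step 3: Conclusion.} By \eqref{cacc}, the $L^2$ norm of $Y$ on a fixed cylinder
compactly contained in $\om_0$ is at most $C\sqrt\la\,e^{-K}$. So Step 2 applies, with
$K/2$ in place of $K$, on one slice of this cylinder. As $\Om$ is connected, $\Om'$ is
covered by finitely many cylinders, each joined to the first by a finite chain of
overlapping cylinders. Apply Step 2 along these chains.
\end{proof}

\subsection{Holomorphic continuation}

Write $x=(x_1,\hat x)$ with $\hat x=(x_2,\dots,x_N)$. In this subsection $B_\varrho$
denotes a ball of radius $\varrho$, with a fixed center, in the variables $\hat x$.

\begin{lemma}\label{Lwave}
Let $U$ solve \eqref{sys}, and let $I\times B_{2\varrho}\Subset\Om$, where $I$ is an open
interval. Then $x_1\mapsto U(x_1,\cdot)\in L^2(B_\varrho)$ extends holomorphically to
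$\{x_1+it:x_1\in I,\ |t|<\varrho/(2\ka)\}$, and
\[
\|U(x_1+it,\cdot)\|_{B_\varrho}\le Ce^{C\sqrt\la|t|}
\big(\|U(x_1,\cdot)\|_{B_{2\varrho}}+\|A^{1/2}\nabla U(x_1,\cdot)\|_{B_{2\varrho}}\big),
\]
where $C$ depends only on $\ka$.
\end{lemma}

\begin{proof}
Let $\hat A$ be the matrix $A$ without its first row and column. Then \eqref{sys} reads
$\pt_1^2U=\mathcal PU$, where
$\mathcal P=-b^{-1}\Div_{\hat x}(\hat A\nabla_{\hat x}\,\cdot\,)-2\la(m/b)S$. We have
$U\in C^\infty(I;H^1(B_{2\varrho}))$. Let $W$ be a finite energy solution of
$\pt_t^2W+\mathcal PW=0$ in $\R\times B_{3\varrho/2}$. Since $\hat A\le\ka^2b$, the local
energy
\[
e(t)=\int_{B_{3\varrho/2-\ka|t|}}\big(b|\pt_tW|^2+|\hat A^{1/2}\nabla_{\hat x}W|^2+\la|W|^2\big)
\]
satisfies the standard inequality
\begin{equation}\label{en}
e(t)\le e^{C\sqrt\la|t|}e(0).
\end{equation}
This needs no regularity of the coefficients, since they do not depend on $t$ and $W$ can
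be mollified in $t$.

Take $\chi\in C_0^\infty(B_{2\varrho})$ equal to $1$ on $B_{3\varrho/2}$. For $x_1\in I$, let
$W(x_1,t)$ solve $\pt_t^2W+\mathcal PW=0$ in $\R\times B_{2\varrho}$, with Dirichlet
conditions and
\[
W(x_1,0)=\chi U(x_1,\cdot),\qquad\pt_tW(x_1,0)=i\chi\pt_1U(x_1,\cdot).
\]
It depends smoothly on $x_1$ in the energy space. The function
\[
\widetilde W(x_1,t)=W(x_1,t)-W(x_1,0)-i\int_0^t\pt_1W(x_1,t')\df t'
\]
has finite energy and zero Cauchy data. Moreover
$(\pt_t^2+\mathcal P)\widetilde W=\chi\pt_1^2U-\mathcal P(\chi U)$, which vanishes in
$B_{3\varrho/2}$. By \eqref{en}, $\widetilde W=0$ on $B_\varrho$ for $|t|<\varrho/(2\ka)$.
There $\pt_tW=i\pt_1W$, so $W$ is the required extension. The bound is \eqref{en} for $W$.
\end{proof}

For $\beta>1$ and $R>0$, let
$\mathcal S(\beta,R)=\{z\in\mathbb C:0<|z|<R,\ |\arg z|<\pi/(2\beta)\}$.

\begin{lemma}\label{Lsec}
Let $F$ be holomorphic in $\mathcal S(\beta,R)$, with values in a Hilbert space. Let
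$0<\vartheta\le1$ and $G_0,G,K\ge0$. Suppose that $\log\|F(z)\|\le G_0+G|z|^\vartheta$ in
the sector, and that $\log\|F\|\le-K$ on $[R/4,R/2]$. Then
\[
\log\|F(t)\|\le G_0+CGt^\vartheta-cK(t/R)^\beta\qquad\text{for }0<t\le R/4,
\]
where $C,c$ depend only on $\beta$.
\end{lemma}

\begin{proof}
The function $\log\|F(z)\|-G_0-G\operatorname{Re}(z^\vartheta)/\cos(\pi/(2\beta))$ is
subharmonic and nonpositive in the sector, and at most $-K$ on $[R/4,R/2]$. So it is at most
$-K$ times the harmonic measure of this segment in the slit sector. The map
$z\mapsto(z/R)^\beta$ sends the sector onto a half disc. By Hopf's lemma, the harmonic
measure at $t$ is at least $c(t/R)^\beta$.
\end{proof}

\subsection{The nearly vertical boundary}

We now fix the parameters. Recall that $\theta=1-\frac1{2p}$, and put $\beta_0=80\ka$. Let
$\eta\in(0,1/2)$, $\beta=1+\eta/4$ and $q$ satisfy
\begin{equation}\label{par}
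q_0:=q-(1-\eta)\beta>\max\big\{1-(1-\eta)\theta,\ (2\beta_0+1)\eta\big\}.
\end{equation}
This implies $q>1$. In Section \ref{Sglob} we take $\e\in(0,1/4]$ so small that
\begin{equation}\label{eps}
32\ka\e\tan\frac\pi{2\beta}\le1 .
\end{equation}

\begin{proposition}\label{Plat}
Let $x^0\in\mcK\cap\pt\Om$. There are a neighborhood $\mcO$ of $x^0$, a set
$\Om'\Subset\Om$ and constants $C,\tau_0$ with the following property. If $\tau\ge\tau_0$
and $U\in H_0^1(\Om)$ solves \eqref{sys}, with
\[
\|e^\Psi U\|_\Om\le1,\qquad\|U\|_{\Om'}\le e^{-\tau^q},
\]
then $\|e^\Psi U\|_{\Om\cap\mcO}\le C\tau^{-4}$.
\end{proposition}

\begin{proof}
We have $|\nu_N(x^0)|<\e$. Orthogonal changes of the variables $x'$ preserve \eqref{sys}.
After such a change, there are $R\in(0,1)$ and a $C^1$ function $\phi(\hat x)$, with
$|\nabla\phi|\le2\e$, such that the following holds. With $d(x)=x_1-\phi(\hat x)$, the box
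$\{|\hat x-\hat x^0|<3R,\ |d|<3R\}$ lies in the slab $\{\de<s<H-\de\}$, and in this box
$\Om=\{d>0\}$. Put
\[
d_0=\tau^{-1-\eta},\qquad r_0=\tau^{-1+\eta},\qquad R_1=\e R/2,
\]
\[
\mcL=\{|\hat x-\hat x^0|<R,\ 0<d<d_0\},\qquad
\Om'=\{|\hat x-\hat x^0|<R,\ R_1/4<d<R_1\}.
\]
We study the $L^2(\mcL)$-valued function
\[
F(t)(x)=e^{\Psi(x)}U(x+te_1),\qquad x\in\mcL,\quad0<t\le R .
\]
Throughout, $\tau$ is large. By \eqref{Psi1},
\begin{equation}\label{shift}
|\Psi(x+te_1)-\Psi(x)|\le C\tau t .
\end{equation}

\emph{Step 1: A strong bound in a narrow sector.} The $t/2$-neighborhood of $\mcL+te_1$ is
compactly contained in $\Om$. Apply Lemma \ref{Lwc} $n$ times in this neighborhood, with
nested cutoffs satisfying $|\nabla\zeta|\le2n/t$. Together with \eqref{shift}, this gives
\[
\|F^{(n)}(t)\|\le e^{C\tau t}\Big(C\tau+\frac{6\ka n}t\Big)^n
\le e^{C\tau t}\Big(\frac{6e\ka}t\Big)^nn! .
\]
So $F$ is analytic, and its Taylor series at $t$ is bounded by $2e^{C\tau t}$ for
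$|z-t|\le t/(40\ka)$. Since $\pi/(2\beta_0)<1/(40\ka)$, the function $F$ extends
holomorphically to $\mathcal S(\beta_0,R)$, and
\begin{equation}\label{narrow}
\log\|F(z)\|\le1+C\tau|z|\quad\text{in }\mathcal S(\beta_0,R).
\end{equation}

\emph{Step 2: A weaker bound in a wide sector.} Let $r_0\le\xi\le\e R$ and
$\varrho=\xi/(16\e)$. Cover the ball $\{|\hat x-\hat x^0|<R\}$ by at most $C\tau^{N-1}$ balls
$B_\varrho(\hat y)$ centered in it. For each of them put
$I=\phi(\hat y)+(3\xi/4,3\xi)$. If $x\in\mcL$, $\hat x\in B_\varrho(\hat y)$ and
$|\xi'-\xi|<\xi/8$, then $x_1+\xi'\in I$. On $I\times B_{2\varrho}(\hat y)$ we have
$\xi/2\le d\le4\xi$. The $\xi/4$-neighborhood of this cylinder is therefore compactly
contained in $\Om$, and it has diameter at most $C\xi$. By \eqref{Psi2}, $\Psi$ oscillates by
at most $C\tau\xi^\theta$ on it.

Apply Lemma \ref{Lwave} on each cylinder. The extensions agree on overlaps, by uniqueness of
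analytic continuation. Hence $F$ extends holomorphically to
\[
\{\xi+it:\ r_0<\xi<\e R,\ |t|<\xi/(32\ka\e)\}.
\]
Square the bound of Lemma \ref{Lwave}, integrate over $I$, use \eqref{cacc}, and sum over
the balls. We get $\|F(\xi+it)\|\le C\tau^N\exp(C\sqrt\la\,\xi+C\tau\xi^\theta)$. Since
$\tau\xi^\theta\ge\tau\xi\ge\tau^\eta$, this is at most $\exp(C\tau\xi^\theta)$. By
\eqref{eps},
\begin{equation}\label{wide}
\log\|F(r_0+z)\|\le C\tau r_0^\theta+C\tau|z|^\theta\quad\text{in }\mathcal S(\beta,R_1).
\end{equation}

\emph{Step 3: Smallness down to the depth $2r_0$.} For $t\in[R_1/4,R_1/2]$ we have
$\mcL+(r_0+t)e_1\subset\Om'$. As $\Psi\le0$, it follows that
$\log\|F(r_0+t)\|\le-\tau^q$. By \eqref{wide} and Lemma \ref{Lsec},
\[
\log\|F(t)\|\le C\tau t^\theta-c\tau^qt^\beta\qquad\text{for }2r_0\le t\le R_1/4 .
\]
In this range the quotient $\tau^qt^\beta/(\tau t^\theta)$ is at least
$\tau^{q_0-1+(1-\eta)\theta}$, which tends to infinity by \eqref{par}. Also
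$\tau t\le\tau t^\theta$ and $\tau^qr_0^\beta=\tau^{q_0}$. Using \eqref{shift}, we conclude
that
\begin{equation}\label{deep}
\|F(t)\|+\|e^\Psi U\|_{\mcL+te_1}\le\exp(-c\tau^{q_0})\qquad\text{for }2r_0\le t\le R_1/4 .
\end{equation}

\emph{Step 4: Smallness down to the depth $d_0$.} Apply Lemma \ref{Lsec} in
$\mathcal S(\beta_0,8r_0)$, using \eqref{narrow} and \eqref{deep}. Since
$d_0/r_0=\tau^{-2\eta}$, we obtain with \eqref{shift} that
\[
\log\|e^\Psi U\|_{\mcL+te_1}\le C\tau^\eta-c\tau^{q_0-2\beta_0\eta}\le-\tau^\eta
\qquad\text{for }d_0\le t\le2r_0 .
\]
The last inequality follows from \eqref{par}. Summing this bound and \eqref{deep} over the
multiples $t$ of $d_0$, we find
\begin{equation}\label{out}
\|e^\Psi U\|_{\{|\hat x-\hat x^0|<R,\ d_0<d<R_1/4\}}\le\tau^{-4}.
\end{equation}

\emph{Step 5: The boundary layer.} For $0\le j\le4$, let $n_j$ be the $L^2$ norm of
$e^\Psi U$ on $\mcL\cap\{|\hat x-\hat x^0|<(1-j/8)R\}$. Then $n_0\le1$. For $j\le3$ take
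$\zeta=\zeta_1(d)\zeta_2(\hat x)$ with values in $[0,1]$, as follows. The function $\zeta_1$
equals $1$ for $d\le d_0$, vanishes for $d\ge2d_0$, and is affine in between. The function
$\zeta_2$ equals $1$ for $|\hat x-\hat x^0|\le(1-(j+1)/8)R$, vanishes for
$|\hat x-\hat x^0|\ge(1-j/8)R$, and satisfies $|\nabla\zeta_2|\le C$. Extend $\zeta$ by zero
to the rest of $\Om$. The Poincar\'e inequality in $x_1$, Lemma \ref{Lwc} and \eqref{out}
give
\[
\|\zeta e^\Psi U\|_\Om\le2d_0\|\pt_1(\zeta e^\Psi U)\|_\Om
\le C\tau^{-\eta}\|\zeta e^\Psi U\|_\Om+C\tau^{-4}+Cd_0n_j .
\]
The first term on the right is absorbed. Hence $n_{j+1}\le C\tau^{-4}+C\tau^{-1}n_j$, and
so $n_4\le C\tau^{-4}$. Together with \eqref{out}, this proves the proposition with
$\mcO=\{|\hat x-\hat x^0|<R/2,\ |d|<R_1/4\}$.
\end{proof}

\section{Observability}\label{S6}

\begin{proof}[Proof of Theorem \ref{T1}]
\emph{Step 1: The parameters.} For the first assertion take $p=1$, so that $\theta=1/2$, and
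choose
\[
\eta=\frac1{8\beta_0}=\frac1{640\ka},\qquad q=\frac32-\frac\eta4 .
\]
Then $q_0=\frac12+\frac\eta2+\frac{\eta^2}4$, while the two numbers on the right of
\eqref{par} are $\frac12+\frac\eta2$ and $\frac14+\eta$. So \eqref{par} holds, and
$2q/3=1-1/(3840\ka)<\sigma$.

If $p>1$ and $\sigma>\frac23+\frac1{3p}=\frac23(2-\theta)$, choose
$q\in(2-\theta,3\sigma/2)$. Then \eqref{par} holds for small $\eta$. In both cases
$\sigma>2q/3>2/3$.

\emph{Step 2: The spectral inequality.} By Lemma \ref{Lapp} we may assume \eqref{pos}. Cover
$\mcK\cap\pt\Om$ by finitely many neighborhoods given by Proposition \ref{Plat}. Let
$\Om'\Subset\Om$ contain the corresponding interior sets and the part of $\mcK$ that is not
covered. These choices do not depend on $\la$.

Let $\la$ be large and $u\in E_\la$, normalized by $\|U\|_\Om=1$. Then
$c\le\|u\|_\Om\le1$ and $\mcE(u)\le C\la$. By \eqref{slice}, at least half of $\|u\|_\Om^2$
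is carried by the set $\{s(H-s)\ge c\la^{-1/(1-\ga)}\}$. By \eqref{Psi1}, it follows that
\begin{equation}\label{low}
\|e^\Psi U\|_\Om\ge\|e^\Psi u\|_\Om\ge e^{-C\tau}.
\end{equation}

Suppose that $\|u\|_\om\le e^{-\la^\sigma}$. Lemma \ref{Lvec} and Proposition \ref{Pint} give
$\|U\|_{\Om'}\le\exp(-c\la^\sigma/\log\la)$. Put $\widetilde U=U/\|e^\Psi U\|_\Om$. Since
$\tau=C_1\la^{2/3}$ and $\sigma>2q/3>2/3$, we deduce from \eqref{low} that
$\|\widetilde U\|_{\Om'}\le e^{-\tau^q}$ for large $\la$. By Proposition \ref{Plat} and
$\Psi\le0$, we have $\|e^\Psi\widetilde U\|_{\Om\cap\mcK}\le C\tau^{-4}$. Proposition
\ref{Pred} now yields
\[
1=\|e^\Psi\widetilde U\|_\Om\le C\tau^{-1},
\]
which is false for large $\la$. Hence there is $\la_0$, depending only on the stated data,
such that $\|u\|_\Om\le e^{\la^\sigma}\|u\|_\om$ for $\la\ge\la_0$ and $u\in E_\la$. Since
$E_\la\subset E_{\la_0}$ for $\la\le\la_0$, this proves \eqref{spec}.

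\emph{Step 3: The observability inequality.} We no longer assume \eqref{pos}, and we follow
\cite{Mi}. In this step norms are taken with respect to $m\df x$. Let
$y(t)=e^{-t\mcA}y^0$. Since $\|y(t)\|_\Om$ is nonincreasing, we may assume $T\le1$. For
$t\in(T/2,T)$, apply \eqref{spec} to the projection of $y(t)$ onto $E_\la$. The remaining
part of $y(t)$ has norm at most $e^{-\la T/2}\|y(0)\|_\Om$. Averaging in $t$, we get
\[
\|y(T)\|_\Om^2\le\frac CTe^{C\la^\sigma}
\Big(\int_0^T\|y\|_\om^2\df t+e^{-\la T}\|y(0)\|_\Om^2\Big).
\]
Put $\varsigma=\sigma/(1-\sigma)$ and $\Theta(T)=\exp(-C_2T^{-\varsigma})$, and take
$\la=2^\varsigma C_2T^{-1-\varsigma}$. Then $e^{-\la T}=\Theta(T/2)$ and
$\la^\sigma=(2^\varsigma C_2)^\sigma T^{-\varsigma}$. As $\sigma<1$, we can fix $C_2$ so
large that
\[
\Theta(T)\|y(T)\|_\Om^2-\Theta(T/2)\|y(0)\|_\Om^2\le\int_0^T\|y\|_\om^2\df t
\qquad\text{for all }T\le1 .
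\]
Apply this on the intervals $(2^{-j-1}T,2^{-j}T)$, $j\ge0$, and sum. The left sides
telescope to $\Theta(T/2)\|y(T)\|_\Om^2$, which proves \eqref{obs}. Null controllability
follows from \eqref{obs} by the usual duality argument.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
If $1/a\in L^1_{\rm loc}(0,H)$, then \eqref{H2} holds after increasing $\ka$, and Theorem
\ref{T1} applies.

Otherwise there is $s_0\in(0,H)$ such that $1/a$ is not integrable on any interval
$I_n=(s_0-1/n,s_0+1/n)$. In particular $s_0\in Z$. Choose $k_n$ so large that
$g_n=\one_{I_n}\min\{1/a,k_n\}$ has integral at least $n$, and put
$\zeta_n(s)=\int_0^sg_n\big/\int_0^Hg_n$. Then $\zeta_n$ is Lipschitz and
$\int_0^Ha\zeta_n'^2\le1/n$. Let $\Pi$ be multiplication by $\one_{\{s>s_0\}}$. For
$u\in C_0^\infty(\Om)$, the sequence $\zeta_nu$ converges to $\Pi u$ in $H_0^1(\Om;A)$, and
$\nabla\Pi u=\Pi\nabla u$. By density, $\Pi$ preserves $H_0^1(\Om;A)$ and
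$\mcE(\Pi u,v)=\mcE(u,\Pi v)$. Hence $\Pi$ commutes with $e^{-t\mcA}$.

Take $\om\subset\Om\cap\{s>s_0\}$, and let $y^0\ne0$ be supported in $\{s<s_0\}$. For every
control we have $(1-\Pi)y(T)=e^{-T\mcA}y^0\ne0$. So \eqref{eq} is not null controllable
from $\om$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C1}]
Let $B_1$ be the ball concentric with $B$ and of half its radius. Pushing the boundary
outward inside $B_1$, we obtain a $C^1$ domain $\widetilde\Om\supset\Om$ that coincides with
$\Om$ outside $B_1$ and contains a ball $\widetilde\om$ disjoint from $\overline\Om$. It has
the same range of heights. Working on $(T/2,T)$ if necessary, we may assume
$y^0\in D(\mcA)$.

By Theorem \ref{T1} and the energy estimate, there is a solution $z$ of \eqref{eq} in
$\widetilde\Om$, controlled from $\widetilde\om$, such that $z(0)$ is the extension of $y(T)$
by zero, $z(T)=0$, and
\[
\|z\|_{L^2(0,T;H_0^1(\widetilde\Om;A))}\le C_T\|y(T)\|_\Om .
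\]
Let $v(t)=y(T-t)$, and take $\chi\in C_0^\infty(B)$ equal to $1$ near $\overline{B_1}$. Then
$(1-\chi)z\in H_0^1(\Om;A)$ for almost every $t$. By elliptic regularity, $v(t)$ is of class
$H^2$ in $\Om$ near $\supp\chi$. Green's formula gives
\[
\frac{\mathrm d}{\mathrm dt}\int_\Om mzv
=-\int_\Om A\nabla z\cdot\nabla v+\int_\Om mz\,\mcA v
=-\int_\Ga\chi z\,A\nabla v\cdot\nu\df S .
\]
Integrate over $(0,T)$. Since $|A\nabla v\cdot\nu|\le\ka|\pt_\nu v|$ on $\Ga$, the trace
theorem gives $\|y(T)\|_\Om^2\le C_T\|y(T)\|_\Om\|\pt_\nu y\|_{L^2(\Ga\times(0,T))}$.
\end{proof}

\begin{remark}
Theorem \ref{T1} is false if \eqref{H2} is assumed with any fixed $\ga>1$. This is the
obstruction known from \cite{CMV1,CMV2}. Take $a=s^2$, $b=m=1$ and $\om\Subset\Om$, and
suppose that $\Om$ contains a cylinder $B'\times(0,r)$. Let
$y_n^0=\sqrt n\,\vp(x',ns)$, where $\vp\in C_0^\infty(B'\times(0,r))$ has $L^2$ norm $1$. Then
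$\|y_n^0\|_\Om=1$ and $\mcE(y_n^0)=\mcE(\vp)$. Jensen's inequality for the spectral measure
gives $\|e^{-T\mcA}y_n^0\|_\Om\ge e^{-T\mcE(\vp)}$. On the other hand, $y_n^0\to0$ weakly,
and $\one_\om e^{-t\mcA}$ is compact for $t>0$. So the integral in \eqref{obs} tends to zero,
and observability fails in every time. The endpoint $\ga=1$ is not decided here.
\end{remark}

\end{document}
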